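# Jackknife model averaging of local estimators without conditions on the design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study jackknife model averaging (JMA) of local estimators: nearest neighbor, partitioning and Nadaraya–Watson estimators with non-negative kernels, in any combination. For a random sample with a bounded response, we prove a finite-sample oracle inequality for out-of-sample loss. It holds on the whole weight simplex, without sample splitting. Nothing is assumed about the distribution or dimension of the regressors, the smoothness of the mean, or the form of the heteroskedasticity. Up to logarithms of $n$ and of the number $M$ of candidates, the squared remainder is $\min(M/n,n^{-1/2})$ in general, $n^{-2/3}$ for averaging over the bandwidths of a standard kernel, and $n^{-3/4}$ for averaging all nearest neighbor estimators. No estimator can improve these powers of $n$ in the worst case over regressor spaces, where for the kernel rate we allow asymmetric distances.

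## 1. Introduction

An investigator who wants to combine several estimators must use data twice, once to fit them and once to weight them. The literature offers two ways of doing so.

The first is to split the sample. The fitted functions are then fixed when the weights are chosen, and the theory needs almost no assumptions. The cost of matching the best convex combination of $M$ functions is about $\min(M/n,\sqrt{\log M/n})$ (Juditsky and Nemirovski, 2000; Tsybakov, 2003). Van der Vaart et al. (2006) give related bounds for multi-fold cross-validation. The benchmark in these results is fitted on only part of the data.

The second is to fit on the full sample and choose the weights by leave-one-out cross-validation. Wolpert (1992) and Breiman (1996) proposed this method. Hansen and Racine (2012) named it jackknife model averaging and proved its optimality under heteroskedasticity, building on Li (1987) and Andrews (1991). Their class of candidates includes kernel and nearest neighbor estimators. For these, however, their theory uses a discrete weight set and bounds on the smoother matrices, and their primitive condition allows $O(\log n)$ candidates.

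Later work has relaxed some of these restrictions. Zhang et al. (2013) allow continuous weights and dependent data, under conditions on the risks of the candidates. Bellec (2018), Peng et al. (2025) and Peng (2025) give finite-sample bounds for Mallows-type averaging with a fixed design and homoskedastic errors. For the narrower problem of selecting one smoothing parameter, Härdle and Marron (1985) impose smoothness and density conditions, and Azadkia (2019) obtains a remainder of order $\sqrt{\log n/n}$ with constants that depend on the dimension. Related bounds for leave-one-out estimates appear in Györfi et al. (2002, Chapter 8), Celisse and Mary-Huard (2018) and Avelin and Viitasaari (2022).

In this paper we show that for local estimators the jackknife has the advantages of both approaches. It competes with the best average of the full-sample estimators in out-of-sample loss, and it does so for every design. Its cost depends on how many substantially different fits there are, and only logarithmically on the length of the list. In particular, JMA can learn an entire profile of nearest neighbor weights, at a cost of $n^{-3/4}$ up to logarithms. We show that this exponent is sharp.

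Two difficulties arise. One observation may be a neighbor of all the others, so that the smoother matrix has norm of order $\sqrt n$. We handle this with an exponential inequality that involves only a spectral radius. Also, the leave-one-out loss must be related to the loss at a new point, although the neighborhoods are random. For this we use the theorem of Park and Pham (2024) on thresholds of random sets.

Our main theorem concerns candidates with non-negative smoothing weights. It does not cover general least-squares or local polynomial estimators.

Sections 2 and 3 define the estimators. Section 4 gives the exponential inequality and Section 5 the main theorem. Section 6 treats nearest neighbor and kernel regression, Section 7 gives lower bounds, and Section 8 concludes. Proofs are in the Appendix.

## 2. Local estimators

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent and identically distributed, with $n\ge3$ and $x_i$ in an arbitrary measurable space. Put $\mu(x)=\mathbb E(y_i\mid x_i=x)$ and $e_i=y_i-\mu(x_i)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the distribution of $x_i$. The letter $C$ denotes universal constants.

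Given a query point $x$ and a finite set $S$ of observations, a local estimator in the sense of Stone (1977) is

$$\hat\mu(x;S)=\sum_{j\in S}W_j(x;S)\,y_j,\qquad W_j\ge0,\quad \sum_{j\in S}W_j\le1.$$

The $W_j$ are measurable functions of $x$ and of the regressors in $S$, and do not depend on how the observations are numbered. We call the rule $W$ *regular* if, whenever $S'\subset S$,

$$W_j(x;S)\le W_j(x;S')\quad\text{for all }j\in S',\tag{C.1}$$

$$\sum_{j\in S'}W_j(x;S')\le\sum_{j\in S}W_j(x;S).\tag{C.2}$$

Thus new observations do not raise the weight of an old one, and do not lower the total weight. The following rules are regular.

* **Kernel rules.** $W_j=\kappa(x,x_j)/\sum_{l\in S}\kappa(x,x_l)$ for any $\kappa\ge0$, with $0/0=0$. This includes partitioning estimators and product kernels for mixed continuous and categorical data.
* **Nearest neighbor rules.** Weight $1/k$ goes to each of the $k$ observations closest to $x$, or to every observation if $|S|<k$. Ties are handled by averaging over all ways of breaking them.
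* **Convex combinations of regular rules.**

A "distance" may be any non-negative measurable function $d(x,x')$. Different candidates may use different distances or different subsets of the regressors.

Except where stated otherwise we assume, after rescaling, that

$$|y_i|\le1.\tag{C.3}$$

When observations are deleted, (C.1) and (C.2) show that the remaining ones gain at most the weight that was removed. Hence

$$|\hat\mu(x;S)-\hat\mu(x;S')|\le2\sum_{j\in S\setminus S'}W_j(x;S),\qquad S'\subset S.\tag{1}$$

## 3. Jackknife weighting

Take $M$ regular rules. Let $\hat\mu^m$ be the $m$th estimator computed from the full sample, and let $\tilde\mu^m_i$ be its value at $x_i$ when observation $i$ is deleted. Define

$$\hat\mu(\mathbf w)=\sum_{m}w^m\hat\mu^m,\qquad \mathrm{CV}_n(\mathbf w)=\frac1n\sum_{i=1}^n\Big(y_i-\sum_mw^m\tilde\mu_i^m\Big)^2.$$

The JMA weight vector $\hat{\mathbf w}$ is any measurable minimizer of $\mathrm{CV}_n$ over a non-empty compact set

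$$\mathcal H\subset\Big\{\mathbf w:\sum_m|w^m|\le\Lambda\Big\},\qquad\Lambda\ge1.$$

The leading case is the unit simplex, with $\Lambda=1$, which is the set used in practice. Taking $\Lambda>1$ permits the negative weights used for bias correction.

We measure accuracy by the out-of-sample loss

$$Q_n(\mathbf w)=\|\hat\mu(\mathbf w)-\mu\|^2.$$

Given the data, $Q_n(\hat{\mathbf w})$ is the excess mean squared error of the JMA forecast for a new observation.

## 4. The eigenvalue condition

Hansen and Racine (2012) state their conditions (A.3) and (A.4) in terms of the largest absolute eigenvalue of the smoother matrices. For local estimators this is always at most one. Their proof uses subadditivity, however, so the conditions must be read as bounds on the operator norm, as in Li (1987). Such bounds restrict the design.

The distinction matters. Let $n=k^2$ and $\mu=0$, and let the $e_i$ be independent random signs. Consider selection between two estimators. The first fits every point by the mean of the first two available responses. The second fits the means of $k$ blocks of size $k$. All their conditions (A.1)–(A.6) hold under the eigenvalue reading.

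When $y_1=-y_2$, the value of $n\mathrm{CV}_n$ is at most $n+6$ for the first estimator. For the second it is $n+k+o_p(k)$. So with probability at least $1/2-o(1)$, the jackknife prefers an estimator with expected loss $1/2$ to one with expected loss $1/k$, and their risk optimality statement (OPT.2) fails.

Yet the jackknife has chosen well, because on this event the first estimator has zero loss. This suggests that eigenvalues suffice if we normalize by the realized loss. The following theorem confirms this. It does not use (C.1)–(C.3).

**Theorem 1.** *Let $e_1,\dots,e_n$ be independent, with $\mathbb E\exp(ue_i)\le\exp(\sigma^2u^2/2)$ for all real $u$. Let $A$ be a fixed matrix with zero diagonal, and let $\rho$ be the spectral radius of $(|A_{ij}|)$. Put $g=b+Ae$ for a fixed vector $b$. Then for all $\varepsilon,t>0$,*

$$\mathbb P\left(|e'g|>\varepsilon|g|^2+(\varepsilon^{-1}+5\rho)\sigma^2t\right)\le2e^{-t}.$$

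In our application $g$ is the vector of leave-one-out estimation errors and $\rho\le1$. The bound has the form that one would obtain if $g$ were independent of $e$. No lower bound on the error variances is needed.

## 5. Asymptotic optimality

For $\gamma\ge0$, let $N(\gamma)$ be the smallest number of groups into which the candidates can be divided so that $\|\hat\mu^m-\hat\mu^l\|\le\gamma$ within each group. For $0<\delta<1$ set

$$a=\frac{(\log n)^4\log(nM/\delta)}{n},\qquad \Delta_n=\min_{\gamma\ge0}\left\{aN(\gamma)+\gamma\sqrt a\right\}.\tag{2}$$

The ratio $\Delta_n/a$ is an effective number of models. It is random, and it is not needed to compute the estimator.

**Theorem 2.** *Under (C.1)–(C.3), with probability at least $1-\delta$,*

$$\Big|\mathrm{CV}_n(\mathbf w)-\frac{e'e}{n}-Q_n(\mathbf w)\Big|\le C\left(\Lambda\sqrt{\Delta_nQ_n(\mathbf w)}+\Lambda^2\Delta_n\right)\quad\text{for all }\mathbf w\in\mathcal H,\tag{3}$$

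*and*

$$\sqrt{Q_n(\hat{\mathbf w})}\le\min_{\mathbf w\in\mathcal H}\sqrt{Q_n(\mathbf w)}+C\Lambda\sqrt{\Delta_n}.\tag{4}$$

This is the central result of the paper. The benchmark in (4) is an oracle that knows $\mu$ and the distribution of the regressors, and chooses its weights after seeing the sample.

From now on take $\delta=1/n$. Let $\bar\Delta_n$ be any non-random number that bounds $\Delta_n$ for all samples with responses in $[-1,1]$. Setting $\gamma=0$ and $\gamma=2$ in (2) shows that we may always take

$$\bar\Delta_n=\min\{Ma,\ a+2\sqrt a\}.\tag{5}$$

Apart from logarithms, this is the rate for aggregating fixed functions on an independent sample. Since $Q_n\le4\Lambda^2$, Minkowski's inequality and (4) also give

$$\big(\mathbb EQ_n(\hat{\mathbf w})\big)^{1/2}\le\big(\mathbb E\min_{\mathcal H}Q_n\big)^{1/2}+C\Lambda\bar\Delta_n^{1/2}.\tag{6}$$

In the next statement the distribution, the candidates and $\mathcal H$ may all vary with $n$.

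**Corollary 1.** *Suppose that (C.1) and (C.2) hold and that $\sup_n\mathbb E|y_i|^q<\infty$ for some $q>2$. If*

$$\frac{\min_{\mathcal H}Q_n}{n^{2/q}\Lambda^2\bar\Delta_n}\to_p\infty,\qquad\text{then}\qquad\frac{Q_n(\hat{\mathbf w})}{\min_{\mathcal H}Q_n}\to_p1.$$

*Under (C.3) the factor $n^{2/q}$ may be omitted.*

## 6. Nearest neighbor and kernel regression

Estimators with similar smoothing parameters have similar fits, so long lists of them cost less than (5) suggests.

Call a kernel $K:[0,\infty)\to[0,\infty)$ *standard* if it is non-increasing and

$$K(s/h')K(t/h)\le K(s/h)K(t/h')\quad\text{for }s\le t,\ h\le h'.$$

The uniform, Epanechnikov and Gaussian kernels are standard.

**Theorem 3.** *Fix any distance $d$.*

*(a) If the candidates are the $k$-nearest neighbor estimators for $k=1,\dots,n$, we may take*

$$\bar\Delta_n=a+3a^{3/4}(\log n)^{1/2}=O\big(n^{-3/4}(\log n)^{17/4}\big).$$

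*(b) If the candidates are the kernel rules $\kappa=K(d/h_m)$, with $K$ standard and arbitrary bandwidths $0<h_1<\dots<h_M$, we may take*

$$\bar\Delta_n=a+7a^{2/3}(\log n)^{1/3}.$$

Any estimator that gives the $j$th nearest neighbor weight $\omega_j$, where $\omega_1\ge\dots\ge\omega_n\ge\omega_{n+1}=0$ and $\sum_j\omega_j=1$, is an average of the estimators in (a). The averaging weights are $w^k=k(\omega_k-\omega_{k+1})$. JMA on the simplex therefore competes with all decreasing weight profiles, including those that Samworth (2012) derived under smoothness assumptions.

For a bounded response, (6) shows that the risk of JMA is at most $1+o(1)$ times that of the best profile whenever the latter is of larger order than $n^{-3/4}(\log n)^{17/4}$. The familiar rate $n^{-4/(4+p)}$ for $p$ continuous regressors meets this requirement for every $p\ge2$.

## 7. Lower bounds

In this section $\mathcal H$ is the unit simplex.

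**Theorem 4.** *Consider the following three cases:*

1. *$M\ge2$ kernel rules, with $\psi_n=\min(M/n,n^{-1/2})$;*
2. *all nearest neighbor rules for a metric, with $\psi_n=n^{-3/4}(\log n)^{-1/4}$;*
3. *at most $n$ bandwidths of the uniform kernel, for a distance that need not be symmetric, with $\psi_n=n^{-2/3}$.*

*In each case, for all large $n$, there are a regressor space, candidates of the stated type, and a finite set $\mathcal P_n$ of distributions satisfying (C.3), such that*

$$\max_{\mathcal P_n}\mathbb E\min_{\mathcal H}Q_n=o(\psi_n),\qquad\inf_{\hat f}\max_{\mathcal P_n}\mathbb E\|\hat f-\mu\|^2\ge\psi_n/C.$$

*The infimum is over all estimators.*

Thus no estimator satisfies (6) in general with $o(\psi_n)$ in place of $\bar\Delta_n$. When $M$ is at most polynomial in $n$, JMA attains the best possible remainder in all three cases, up to a power of $\log n$. The spaces in the theorem depend on $n$, and smaller remainders may be possible in a Euclidean space of fixed dimension.

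## 8. Conclusion

For regular local estimators and a bounded response, the jackknife chooses averaging weights about as well as an independent validation sample would, while leaving all the data available for fitting. This holds on the full simplex and for every distribution of the regressors.

Several questions remain. What are the correct powers of $\log n$? Can the exponents in Theorem 3 be improved for Euclidean distance in fixed dimension? Does Theorem 2 have a counterpart for suitably regularized series and local polynomial estimators?

## Appendix. Mathematical proofs

We bound the probability of an event by conditioning on it and comparing the conditional law with the original one through relative entropy. This is the transportation method of Marton (1996). The first lemma is a consequence of classical Perron–Frobenius scaling.

**Lemma 1.** *Let $A$ be a square matrix with non-negative entries and spectral radius $\rho$. The indices can be ordered so that the strictly upper triangular part of $A$ has operator norm at most $\rho$.*

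**Proof.** For $t>\rho$ put $u=\sum_{k\ge0}t^{-k}A^k\mathbf 1$ and $v=\sum_{k\ge0}t^{-k}(A')^k\mathbf 1$. These vectors are positive, with $Au\le tu$ and $A'v\le tv$. Order the indices so that $u_i/v_i$ is non-decreasing. For non-negative vectors $p$ and $q$, the Cauchy–Schwarz inequality gives

$$\sum_{i<j}A_{ij}p_iq_j\le\sum_{i,j}A_{ij}\,p_i\sqrt{u_j/u_i}\;q_j\sqrt{v_i/v_j}\le t|p||q|.$$

There are finitely many orderings, so one of them works along a sequence $t\downarrow\rho$. □

**Proof of Theorem 1.** Order the indices by applying Lemma 1 to $(|A_{ij}|)$. Write $A=L+B$, with $L$ strictly lower triangular, $B$ strictly upper triangular and $\|B\|_{op}\le\rho$.

Let $\mathcal B$ be an event of probability $e^{-H}>0$, and let $\nu$ be the law of $e$ given $\mathcal B$. Its relative entropy with respect to the law of $e$ is $H$. Write $\langle f,h\rangle=\mathbb E_\nu f'h$, with norm $\|\cdot\|_\nu$. Define the forward and backward conditional means

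$$u_i=\mathbb E_\nu(e_i\mid e_j,\,j<i),\qquad v_i=\mathbb E_\nu(e_i\mid e_j,\,j>i).$$

By the variational formula for entropy, a law with relative entropy $h$ with respect to the law of $e_i$ has squared mean at most $2\sigma^2h$. The chain rule, applied in each order, therefore gives

$$\|u\|_\nu\le s,\qquad\|v\|_\nu\le s,\qquad s=\sigma\sqrt{2H}.$$

The coordinates of $z=e-u$ are martingale differences under $\nu$. The $i$th coordinate of $b+Le$ depends only on $(e_j)_{j<i}$, while that of $Bz$ is a linear combination of $(z_j)_{j>i}$. These two vectors are thus orthogonal, and their sum is $g-Bu$. Consequently

$$\|b+Le\|_\nu+\|Bz\|_\nu\le\sqrt2\,\|g-Bu\|_\nu\le\sqrt2\,(\|g\|_\nu+\rho s).$$

Since $(Be)_i$ depends only on $(e_j)_{j>i}$,

$$\langle e,g\rangle=\langle u,b+Le\rangle+\langle v,Be\rangle=\langle u,b+Le\rangle+\langle v,Bz\rangle+\langle v,Bu\rangle.$$

It follows that

$$|\langle e,g\rangle|\le\sqrt2\,s\|g\|_\nu+(1+\sqrt2)\rho s^2\le\varepsilon\|g\|_\nu^2+(\varepsilon^{-1}+5\rho)\sigma^2H.$$

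For either sign, let $\mathcal B=\{\pm e'g>\varepsilon|g|^2+(\varepsilon^{-1}+5\rho)\sigma^2t\}$. If this event has positive probability, the last display forces $H>t$. □

The next two lemmas compare leave-one-out loss with out-of-sample loss.

**Lemma 2.** *Let $o_1,\dots,o_k$ be independent Bernoulli variables with mean $\eta\in(0,1)$. Let $g_i:\{0,1\}^k\to[-2,2]$ satisfy*

$$|g_i(o)-g_i(o')|\le\sum_jA_{ij}1(o_j\ne o_j'),\tag{7}$$

*where $A$ is non-negative, has zero diagonal, and has row sums at most $\tau$, with $\tau\ge1$. If $\mathbb P(\mathcal B)\ge e^{-H}$, then*

$$\Big|\mathbb E\Big(\sum_i(o_i-\eta)g_i^2\,\Big|\,\mathcal B\Big)\Big|\le5\tau\sqrt H\,\big(\mathbb E(|g|^2\mid\mathcal B)\big)^{1/2}+4\tau^2H.$$

**Proof.** The spectral radius of $A$ is at most $\tau$. Order the indices by Lemma 1. Let $\nu$ be the law of $o$ given $\mathcal B$, and put $p_j=\nu(o_j=1\mid o_1,\dots,o_{j-1})$. With independent uniform variables $U_j$, construct successively

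$$o_j=1(U_j\le p_j),\qquad o_j'=1(U_j\le\eta),\qquad\chi_j=1(o_j\ne o_j').$$

Then $o$ has law $\nu$. In this proof, expectations and the norm $\|\cdot\|_\nu=(\mathbb E|\cdot|^2)^{1/2}$ refer to this construction. Put

$$q_j=\mathbb E(\chi_j\mid o),\qquad q_j'=\mathbb E\big(\chi_j\mid o_j',(U_l)_{l\ne j}\big).$$

Given $U_1,\dots,U_{j-1}$, the second moments of $q_j$ and $q_j'$ are $(p_j-\eta)^2/p_j$ and $(p_j-\eta)^2/(1-\eta)$ if $p_j\ge\eta$. Otherwise they are $(p_j-\eta)^2/(1-p_j)$ and $(p_j-\eta)^2/\eta$. In each case both are at most twice the Bernoulli relative entropy

$$\mathrm{kl}(p_j,\eta)=\int_\eta^{p_j}\frac{p_j-t}{t(1-t)}\,dt.$$

The chain rule gives $\sum_j\mathbb E\,\mathrm{kl}(p_j,\eta)\le H$. With $s=\sqrt{2H}$, we obtain $\|q\|_\nu\le s$ and $\|q'\|_\nu\le s$. Pinsker's inequality gives $\|p-\eta\mathbf 1\|_\nu\le s/2$.

Write $g_i=g_i(o)$ and $h_i=g_i(o_1,\dots,o_{i-1},o_i',\dots,o_k')$. By (7), $|g_i-h_i|\le\sum_{j>i}A_{ij}\chi_j$. For $j>i$, the variable $h_i$ is a function of $o_j'$ and $(U_l)_{l\ne j}$. Hence

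$$\sum_i\mathbb E|g_i^2-h_i^2|\le\sum_{i<j}A_{ij}\,\mathbb E\big(|g_i|q_j+|h_i|q_j'\big)\le\tau s\,(\|g\|_\nu+\|h\|_\nu).\tag{8}$$

In particular, $\|h\|_\nu\le\|g\|_\nu+\tau s$.

Because $A_{ii}=0$, the variable $h_i$ does not depend on $U_i$. Using $|h_i|\le2$,

$$\Big|\sum_i\mathbb E(o_i-\eta)h_i^2\Big|=\Big|\sum_i\mathbb E(p_i-\eta)h_i^2\Big|\le s\|h\|_\nu.$$

Adding (8) bounds the quantity in the lemma by $3\tau s\|g\|_\nu+2\tau^2s^2$. □

We use Theorem 1.1 of Park and Pham (2024) in the following form. A $p$-random subset contains each element independently with probability $p$.

**Threshold theorem.** *There is a universal constant $K_0\ge1$ with the following property. Let $\mathcal F$ be a family of subsets of a set with at most $n'$ elements, where $n'\ge2$, and let $\mathcal F$ be closed under taking supersets. Suppose that a $\frac12$-random subset lies in $\mathcal F$ with probability at most $\frac12$. Then there is a family $\mathcal T$ such that every member of $\mathcal F$ contains a member of $\mathcal T$, and*

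$$\sum_{T\in\mathcal T}(2K_0\log n')^{-|T|}\le\tfrac12.$$

**Lemma 3.** *Let $G(x;S)\in[-2,2]$ be measurable and symmetric in the observations in $S$. Suppose that for some regular rule $V$,*

$$|G(x;S)-G(x;S')|\le4\sum_{j\in S\setminus S'}V_j(x;S)\quad\text{whenever }S'\subset S.\tag{9}$$

*Let $S_n$ be the full sample. For $t\ge\log n$, with probability at least $1-e^{-t}$,*

$$\Big|\Big(\frac1n\sum_{i=1}^nG(x_i;S_n\setminus\{i\})^2\Big)^{1/2}-\|G(\cdot\,;S_n)\|\Big|\le C(\log n)^2\sqrt{t/n}.$$

**Proof.** Put $n_0=\lfloor n/(2eK_0\log 2n)\rfloor$, $n'=n+n_0$ and $\eta=n_0/n'$. The claim is trivial for bounded $n$, so assume $n_0\ge1$. Then $n/(C\log n)\le n_0\le n$.

Fix $n'$ observations. Let $O$ be an $\eta$-random subset of their indices, with indicators $o_i$. We regard $O$ as the held-out set, and define

$$g_i=G(x_i;O^c\setminus\{i\}),\qquad Z=\sum_{i=1}^{n'}(o_i-\eta)g_i^2.$$

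Let $\ell=\lceil\log_2(2n'^2)\rceil$ and $\tau=16\ell$. In Steps 1–3 we show that if $\mathcal B$ has probability $e^{-H}>0$ and $Z$ has constant sign on $\mathcal B$, then

$$\min_{\mathcal B}|Z|\le5\tau\sqrt{H+1}\,\max_{\mathcal B}|g|+8\tau^2(H+1).\tag{10}$$

*Step 1: conditioning on a small set.* We use a device from the proof of the sunflower bound of Alweiss et al. (2021). Choose $R$ to maximize $e^{-|R|}\mathbb P(\mathcal B\mid R\subset O)$. Comparison with the empty set gives

$$|R|\le H,\qquad\mathbb P(\mathcal B\mid R\subset O)\ge e^{-H}.$$

Let $I=R^c$. For $T\subset I$, Bayes' rule and the maximality of $R$ give

$$\mathbb P(T\subset O\mid\mathcal B,\,R\subset O)=\eta^{|T|}\,\frac{\mathbb P(\mathcal B\mid R\cup T\subset O)}{\mathbb P(\mathcal B\mid R\subset O)}\le(e\eta)^{|T|}.\tag{11}$$

*Step 2: a fixed bound on the weights.* For distinct $i,j\in I$ and $S\subset I$, let

$$F_{ij}(S)=V_j\big(x_i;(S\cup\{j\})\setminus\{i\}\big).$$

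This is non-increasing in $S$ by (C.1), and does not depend on whether $j\in S$. Let $S^{p}$ be a $p$-random subset of $I$, with $p=1/(2\ell)$. Set $A_{ij}=8\,\mathbb EF_{ij}(S^p)$ and $A_{ii}=0$. Since

$$p\sum_{j\ne i}\mathbb EF_{ij}(S^p)=\mathbb E\sum_{j\in S^p\setminus\{i\}}V_j(x_i;S^p\setminus\{i\})\le1,$$

the row sums of $A$ are at most $\tau$.

By Markov's inequality, $F_{ij}(S^p)>A_{ij}/4$ has probability at most $\frac12$. A $\frac12$-random subset can be constructed to contain $\ell$ independent copies of $S^p$. For such a subset, monotonicity reduces this probability to at most $2^{-\ell}$.

Now consider

$$\mathcal F=\{J\subset I:\ F_{ij}(I\setminus J)>A_{ij}/4\text{ for some }i\ne j\}.$$

This family is closed under taking supersets. A $\frac12$-random subset lies in it with probability at most $n'^22^{-\ell}\le\frac12$. Since $e\eta\le(2K_0\log n')^{-1}$, the threshold theorem and (11) give

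$$\mathbb P(O\cap I\in\mathcal F\mid\mathcal B,\,R\subset O)\le\tfrac12.$$

Thus $\mathcal B'=\mathcal B\cap\{O\cap I\notin\mathcal F\}$ has probability at least $e^{-H-1}$ given $R\subset O$.

*Step 3: applying Lemma 2.* Condition on $R\subset O$, and regard $(g_i)_{i\in I}$ as functions on $\{0,1\}^I$. Take two configurations outside $\mathcal F$. Applying (9) to each of their training sets and to the intersection shows that they satisfy (7).

Extend $g_i$ from these configurations to the whole cube by McShane's formula

$$\min_{o'\notin\mathcal F}\Big\{g_i(o')+\sum_jA_{ij}1(o_j\ne o_j')\Big\},$$

truncated to $[-2,2]$. The extension satisfies (7) everywhere and agrees with $g_i$ on $\mathcal B'$. Apply Lemma 2 to $\mathcal B'$. The terms with $i\in R$ add at most $4H$ to $|Z|$, and (10) follows.

*Step 4: comparing the two losses.* On the event $|O|=n_0$, let $\alpha^2$ and $\beta^2$ be the averages of $g_i^2$ over $O$ and $O^c$, with $\alpha,\beta\in[0,2]$. Then $Z=(nn_0/n')(\alpha^2-\beta^2)$.

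Let $r\ge1/n$. For each sign, and each $u\in\{2,1,\frac12,\dots\}$ with $u>r$, consider

$$\mathcal B=\{|O|=n_0,\ \pm(\alpha-\beta)>r,\ u/2<\max(\alpha,\beta)\le u\}.$$

On this event $|Z|\ge n_0ru/4$ and $|g|\le u\sqrt{2n}$. If its probability is $e^{-H}>0$, then (10) implies

$$H+1\ge\frac{n_0^2r^2}{Cn\tau^2}\ge\frac{nr^2}{C(\log n)^4}.$$

There are at most $4n$ such events. Also $\mathbb P(|O|=n_0)\ge1/(2n+1)$, because $n_0$ is the mode of $|O|$. Therefore

$$\mathbb P\big(|\alpha-\beta|>r\ \big|\ |O|=n_0\big)\le Cn^2\exp\Big(-\frac{nr^2}{C(\log n)^4}\Big).\tag{12}$$

Finally, let the $n'$ observations be a random sample. By exchangeability, (12) holds when $\beta^2$ is the leave-one-out average on $S_n$ and $\alpha^2$ is the average of $G(\cdot\,;S_n)^2$ over $n_0$ new points.

Given $S_n$, the variable $\alpha^2$ has mean $\|G\|^2$ and variance at most $4\|G\|^2/n_0$. Hence $\mathbb E((\alpha-\|G\|)^2\mid S_n)\le4/n_0$, and $|\alpha-\|G\||\le3/\sqrt{n_0}$ with conditional probability at least $\frac12$. So the probability that $|\beta-\|G\||>r+3/\sqrt{n_0}$ is at most twice the bound in (12). Take $r$ to be a large multiple of $(\log n)^2\sqrt{t/n}$. □

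**Proof of Theorem 2.** Every $\hat\mu(\mathbf w)/\Lambda$ is a convex combination of the $2M$ functions $\pm\hat\mu^m$. For a vector $v=(v_m^+,v_m^-)$ in the simplex of $\mathbb R^{2M}$, put

$$G_v=\sum_m(v_m^+-v_m^-)\hat\mu^m-\mu/\Lambda,$$

and let $g_v\in\mathbb R^n$ be its vector of leave-one-out values. For $\mathbf w=\Lambda(v^+-v^-)$, the left side of (3) equals $\Lambda^2|D(v)|$, where

$$D(v)=\frac{|g_v|^2}{n}-\|G_v\|^2-\frac{2e'g_v}{\Lambda n}.$$

*Sparse weights.* By (1), $G_v$ satisfies (9) with the regular rule $V=\sum_m(v_m^++v_m^-)W^m$.

Conditionally on the regressors, $g_v=b+Ae$, where $A$ has zero diagonal and absolute row sums at most one. Each $e_i$ has mean zero and lies in an interval of length two. Theorem 1 thus applies with $\sigma=1$ and $\rho\le1$. Use it for every $\varepsilon\in\{1,\frac12,\dots\}$ with $\varepsilon\ge1/(4\sqrt n)$. Since $|g_v|\le2\sqrt n$, for $t\ge1$ we obtain

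$$|e'g_v|\le3\sqrt t\,|g_v|+7t$$

with probability at least $1-2ne^{-t}$.

For $s\le n$, consider the vectors $v$ with at most $s$ non-zero entries, all multiples of $n^{-2}$. There are at most $(2M(n^2+1))^s$ of them. Apply the last display and Lemma 3 to each, with $t=Cs\log(nM/\delta)$, and take a union bound over $s$. With probability at least $1-\delta/2$, all these vectors satisfy

$$|D(v)|\le C\big(\sqrt{sa}\,\|G_v\|+sa\big).\tag{13}$$

Any $v$ with at most $s\le n$ non-zero entries is within $\ell_1$ distance $1/n$ of such a vector, so it also satisfies (13) after $C$ is increased. For $s>n$, (13) is trivial because $|D|\le12$ and $sa\ge1$.

The differences $\hat\mu^m-\hat\mu^l$ satisfy (9) with $V=(W^m+W^l)/2$. By Lemma 3, with probability at least $1-\delta/2$,

$$n^{-1/2}|\tilde\mu^m-\tilde\mu^l|\le\|\hat\mu^m-\hat\mu^l\|+C\sqrt a\quad\text{for all }m,l.\tag{14}$$

*Arbitrary weights.* Fix a sample for which (13) and (14) hold. We use the stratified form of Maurey's random approximation, as in Makovoz (1996).

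Let $\gamma$ attain the minimum in (2), and put $J=1+\lfloor\gamma/\sqrt a\rfloor$. Divide the $2M$ signed candidates into $2N(\gamma)$ groups of diameter at most $\gamma$. Given $v$, let $\pi_b$ be the mass of group $b$. From each group with $\pi_b>0$, draw $J_b=\lceil J\pi_b\rceil$ members independently, with probabilities proportional to $v$. Give each draw weight $\pi_b/J_b$.

The resulting random vector $v^*$ has mean $v$ and at most $s=J+2N(\gamma)$ non-zero entries. Write $\mathbb E^*$ for expectation over the draws. Since $\sum_b\pi_b^2/J_b\le1/J$, the diameter bound and (14) give

$$\mathbb E^*\|G_{v^*}-G_v\|^2\le\frac{\gamma^2}{J}\le\Delta_n,\qquad\frac1n\mathbb E^*|g_{v^*}-g_v|^2\le\frac{(\gamma+C\sqrt a)^2}{J}\le C\Delta_n.$$

The term $e'g_v$ is affine in $v$, so $\mathbb E^*D(v^*)-D(v)$ is the difference of these two variances. Also $sa\le3\Delta_n$. Averaging (13) over $v^*$ now gives

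$$|D(v)|\le C\big(\sqrt{\Delta_n}\,\|G_v\|+\Delta_n\big),$$

which is (3).

To obtain (4), bound the right side of (3) by $r\sqrt{Q_n}+r^2$, with $r=C\Lambda\sqrt{\Delta_n}$. Put $\hat Q=Q_n(\hat{\mathbf w})$ and $Q^*=\min_{\mathcal H}Q_n$. The definition of $\hat{\mathbf w}$ gives

$$\hat Q-r\sqrt{\hat Q}\le Q^*+r\sqrt{Q^*}+2r^2.$$

Completing the square yields $\sqrt{\hat Q}\le\sqrt{Q^*}+2r$. □

**Proof of Corollary 1.** Under (C.3) the claim follows from (4). Otherwise let $\mathbb E|y_i|^q\le B$, fix $\epsilon\in(0,1)$, and truncate the responses at $\pm T$, where $T=(nB/\epsilon)^{1/q}$. With probability at least $1-\epsilon$ no observation is changed. The conditional mean $\mu_T$ of the truncated response satisfies

$$\|\mu_T-\mu\|^2\le BT^{2-q}\le T^2/n.$$

Apply Theorem 2 to the truncated responses divided by $T$. With probability at least $1-\epsilon-1/n$,

$$\sqrt{Q_n(\hat{\mathbf w})}\le\min_{\mathcal H}\sqrt{Q_n}+CT\Lambda\bar\Delta_n^{1/2}.$$

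Divide by the first term on the right, let $n\to\infty$, and then let $\epsilon\to0$. □

**Proof of Theorem 3.** (a) For $k<l\le n$ and every $x$,

$$|\hat\mu^k(x)-\hat\mu^l(x)|\le2(1-k/l)\le2\log(l/k).$$

Hence $N(\gamma)\le1+2\gamma^{-1}\log n$. Take $\gamma=(\sqrt a\log n)^{1/2}$ in (2).

(b) Fix $x$, and put $d_j=d(x,x_j)$ and $d_*=\min_jd_j$. The fit is zero until $h$ is large enough that $K(d_*/h)>0$. From then on, each ratio $K(d_j/h)/K(d_*/h)$ is non-decreasing in $h$, and the sum $Z(h)$ of these ratios lies in $[1,n]$.

For $h<h'$ in this range, $W_j(h')\ge W_j(h)Z(h)/Z(h')$. The two fits therefore differ by at most $2\log(Z(h')/Z(h))$. Summing,

$$\sum_m|\hat\mu^{m+1}(x)-\hat\mu^m(x)|\le1+2\log n\le3\log n.$$

Let $\Phi(m)$ be the integral of $\sum_{l<m}|\hat\mu^{l+1}-\hat\mu^l|$ under the distribution of $x_i$. Then $0\le\Phi\le3\log n$ and $\|\hat\mu^m-\hat\mu^l\|^2\le2|\Phi(m)-\Phi(l)|$. Hence $N(\gamma)\le1+6\gamma^{-2}\log n$. Take $\gamma=(\sqrt a\log n)^{1/3}$. □

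**Proof of Theorem 4.** All three cases use Assouad's method on the following family.

With probability $\frac12$ the regressor is an *anchor* $(u,b)$, uniform on $[0,1]\times\{-1,1\}$, and $y=b$. Otherwise it is a *target*, uniform on $\{1,\dots,D\}\times[0,1]$. For a target in cell $c$, the response is $\pm1$ with mean

$$\mu_c=\mu_c^0+\alpha s_c,\qquad\alpha=\tfrac18\sqrt{D/n},\qquad s\in\{-1,1\}^D.$$

In each case below, $|\mu_c|\le\frac12$.

Changing one sign $s_c$ changes the law of the sample by relative entropy at most $(n/2D)(16\alpha^2/3)=1/24$, and so by total variation at most $0.15$.

Given any estimator, average it over cell $c$ and truncate the result to $[\mu_c^0-\alpha,\mu_c^0+\alpha]$. Call this value $f_c$. The loss of the estimator is at least

$$\mathcal L=\frac1{2D}\sum_c(f_c-\mu_c)^2,\qquad 0\le\mathcal L\le2\alpha^2.$$

For uniformly random $s$, each sign is estimated wrongly with probability at least $0.425$, so $\mathbb E\mathcal L\ge\alpha^2/5$. Any set containing 95% of the sign vectors therefore contains one with $\mathbb E\mathcal L\ge\alpha^2/10=D/(640n)$.

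It remains to choose $D$ of order $n\psi_n$ and to show that the oracle has expected loss $o(\psi_n)$ on such a set.

*Case 1.* Let $D$ be the largest power of two not exceeding $\min(M/2,\sqrt n)$, and let $\mu^0=0$. Take the columns of a $D\times D$ Hadamard matrix and their negatives. For each of these $2D$ vectors $\phi$, define a kernel rule as follows. At a target in cell $c$ it averages the anchors with label $\phi_c$. At an anchor it averages the anchors with the same label. Repeat rules if necessary to obtain $M$ of them.

The coefficients of $\alpha s$ in the Hadamard basis have $\ell_1$ norm at most $\alpha\sqrt D\le1$. So $\alpha s$ is a convex combination of the vectors $\phi$, for every $s$. The oracle loss is zero whenever both labels occur in the sample, which fails with probability at most $2(3/4)^n$.

*Case 2.* Let $D=\lfloor c_0(n/\log n)^{1/4}\rfloor$ for a small constant $c_0$, and let $\mu_c^0=1/(\pi c)$. Let $t_c(\cdot,b)$ be the quantile function of the density $1+b\sin(8\pi ct)$ on $[0,1]$. Define the distance between distinct points to be

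* $1$ for two anchors with the same label;
* $\frac32+\frac14t_c(u,b)$ for a target in cell $c$ and an anchor $(u,b)$;
* $2$ otherwise.

All these values lie in $[1,2]$, so this is a metric. Define

$$v(t)=32\big(\tfrac14-t\big)+8\alpha\sum_{c=1}^Ds_c\sin(8\pi ct)\quad\text{on }[0,\tfrac14],$$

and $v(t)=0$ for $t>\frac14$. Direct integration gives

$$\int v=1,\qquad\int v(t)\sin(8\pi ct)\,dt=\mu_c.$$

Apply Hoeffding's inequality to $\sum_ccs_c\cos(8\pi ct)$ on a grid of spacing $D^{-3}$, and note that the derivative of this sum is at most $8\pi D^3$ in absolute value. For 95% of the sign vectors, the sum is then bounded in absolute value by $C\sqrt{D^3\log D}$ on $[0,\frac14]$. If $c_0$ is small, these vectors give $-64\le v'\le0$ on that interval.

For such $s$, the rank weights $\omega_j=\int_{2(j-1)/n}^{2j/n}v$ are non-negative, non-increasing and sum to one. They define an average of nearest neighbor estimators with $k\le n/8+1$. At anchors this estimator is exact, except on an event of exponentially small probability.

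For a query in cell $c$, give each observed anchor the score $T_i=t_c(u_i,b_i)$, and give each observed target an independent uniform score on $(1,2]$. The scores are independent and uniform on $[0,2]$. The fit is $\sum_j\omega_jy_{(j)}$, with the responses ordered by score, averaged over the auxiliary scores.

The statistic $(2/n)\sum_iv(T_i)y_i$ has mean $\mu_c$ and variance $O(1/n)$. It differs from $\sum_j\omega_jy_{(j)}$ by at most

$$\frac{128}{n}\sum_j\Big(\Big|T_{(j)}-\frac{2j}n\Big|+\frac2n\Big).$$

This has second moment $O(1/n)$, by the standard formulas for uniform order statistics. Jensen's inequality now shows that the expected oracle loss is $O(1/n)$.

*Case 3.* Let $D=\lfloor n^{1/3}\rfloor$ and $\mu_c^0=-c/(4D)$. Since $\alpha\le1/(8D)$, the numbers $-\mu_c$ are non-decreasing in $c$ and lie in $[0,\frac38]$, for every $s$.

From a target in cell $c$, let the distance be $0$ to anchors labeled $-1$ and $c$ to anchors labeled $1$. From an anchor, let it be $0$ to anchors with the same label. Let all other distances be $D+1$. Use the kernel $K(t)=1(t\le1)$ with bandwidths $\frac12,1,2,\dots,D$.

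Choose averaging weights that put total mass $-\mu_c$ on the bandwidths below $c$. If both labels occur in the sample, the fit is exact at anchors. In cell $c$ it equals $\mu_c+(1+\mu_c)\bar b$, where $\bar b$ is the mean label of the observed anchors. The expected oracle loss is therefore $O(1/n)$. □
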